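# Generic Convolutional Stochastic Dynamics Are Identified by One Sensor, up to Lattice Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Data assimilation is increasingly used to learn unknown dynamics from partial, noisy observations. In general, such data do not determine the unobserved variables. This paper shows that a convolutional structure can remove the ambiguity. We consider diffusions on a finite or infinite lattice with additive noise and a smooth, local, translation-invariant drift, observed at arbitrary times. For almost every local rule on a given cubic stencil (of radius at least two in dimension one), the law of one noisy coordinate determines the rule among all smooth rules of polynomial growth on that stencil, up to symmetries of the cube. For the Lorenz-96 model with nonzero forcing and at least seven sites, the drift is determined exactly among translation-invariant drifts: two adjacent sensors suffice with model noise, and five sensors suffice without it. We deduce consistency of maximum likelihood over compact classes on finite lattices. For noisy Lorenz-96 within a compact class of quadratic rules, we also obtain a root-$n$ rate at a small fixed time step, with constants independent of the state dimension.

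## 1 Introduction

Methods that combine data assimilation (DA) with machine learning fit a state-space model to observations, and then use the fitted model to estimate the state. When only a few coordinates are observed, it is unclear why this should work. Any change of the unobserved variables produces a different model that fits the data equally well.

Chen, Sanz-Alonso and Willett [1] nevertheless found that their auto-differentiable ensemble Kalman filter (AD-EnKF) recovers both the Lorenz-96 vector field and its unobserved coordinates, starting from fully unknown dynamics. They suggested that the cause is the convolutional form of their surrogate, which makes interactions local and identical at all sites. This raises a question that precedes the choice of an algorithm: *do locality and translation invariance determine the hidden dynamics, and how many sensors are needed?* We show that one sensor is generically enough, even when infinitely many coordinates are hidden.

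The main idea is as follows. Let $L$ be the generator of the state process and let $u$ be an observed coordinate. Differentiating the time correlations of $u$ reveals the expectation of every noncommutative polynomial in $L$ and $u$. Some of these polynomials act as multiplication by a function of the state, whatever the drift may be. We call them *virtual sensors*, since the data determine their joint moments as if they had been measured. We construct them from a single real sensor using Regev's central polynomial for matrices. Generically, they provide coordinates for the hidden state near the sensor, up to a rigid motion. Translation invariance then forces this motion to be a relabeling of the sites.

### 1.1 Contributions

- For almost every local rule, one noisy sensor identifies the rule up to symmetries of the stencil (Theorem 3.1). The stencil is known and the model noise is positive. The noise level, initial law and lattice size need not be known. The remaining ambiguity is unavoidable, and $D+1$ sensors remove it on a $D$-dimensional lattice.
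- Lorenz-96, with nonzero forcing and $d\ge7$ sites, is identified exactly among smooth translation-invariant drifts of polynomial growth (Theorem 3.2). This covers the observation pattern of [1], with or without model noise.
- On finite lattices, maximum likelihood over compact nonparametric classes is consistent when observation times are random (Corollary 4.1).
- In the discrete-time model of [1], with positive model noise and a small fixed step, two sensors learn Lorenz-96 within a compact quadratic class at rate $n^{-1/2}$, uniformly in $d$ (Theorem 4.2).

These results concern the exact law of the data. They do not bound the error of the EnKF approximation to the likelihood.

### 1.2 Related Work

The framework of [1] is developed further in [2]. Long-time accuracy of ensemble Kalman filters is proved in [3, 4] when the dynamics, or an accurate surrogate, are given. Observability in nonlinear filtering [5] also takes the dynamics as known.

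Delay embedding theorems [6, 7] reconstruct finite-dimensional deterministic systems up to a change of coordinates. Our dimension counts follow the strategy of [7]. For latent diffusions, identifiability has been proved when the observation map is injective [10, 11]. The closest work on partially observed diffusions is [8], which uses moment recurrences to find identifiable parameter combinations in linear systems and in some two-dimensional nonlinear ones. Identification of finite-dimensional parameters through random features is studied in [9]. Linear convolution operators are recovered from subsampled trajectories in [13], and the role of symmetries in identifiability is discussed in [12]. We know of no earlier published result that identifies a nonlinear lattice rule nonparametrically from one coordinate.

Commutators of a generator with observation functions, and the matrix $\partial_if_j-\partial_jf_i$, come from the theory of estimation algebras [14, 15]. Producing functions by alternating over many vector fields is an idea of Razmyslov [16], and the degree count in Lemma A.2 is of the kind used in [16, 17]. The nonvanishing statement that we need is Formanek's theorem [18].

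### Outline

Section 2 formulates the problem. Section 3 states the identifiability theorems, and Section 4 gives their statistical consequences. Section 5 concludes. The main proofs are in the appendices.

### Notation

Subscripts denote lattice sites, time is written as an argument, and $\partial_i=\partial/\partial x_i$. We set $K=\{-r,\dots,r\}^D$, $K^\circ=K\setminus\{0\}$ and $K_2=K+K$. The window of $x$ at site $i$ is $W_ix=(x_{i+j})_{j\in K}\in\mathbb R^K$. A function is identified with the operator of multiplication by it, and $[A,B]=AB-BA$. Primes refer to a competing model, whose state and drift are written $z$ and $g$.

## 2 Problem Formulation

### 2.1 Setting and Motivation

Let $\Lambda$ be $\mathbb Z^D$ or $(\mathbb Z/d\mathbb Z)^D$, and let $S\ni0$ be a finite set of observed sites. We consider

$$
\begin{aligned}
&\text{(transition)}&& dx_i=f_i(x)\,dt+\sqrt q\,dB_i,\qquad f_i(x)=f_0\big((x_{i+j})_{j\in\Lambda}\big),\\
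&\text{(observation)}&& y(t)=(x_i(t))_{i\in S}+\eta(t),\\
&\text{(initialization)}&& x(0)\sim p_0 .
\end{aligned}\tag{2.1}
$$

The $B_i$ are independent Brownian motions. The errors $\eta(t)\sim\mathcal N(0,R)$ are independent of each other and of the state, and $R\succ0$ is known.

A function on $\mathbb R^\Lambda$ is *tame* if it depends on finitely many coordinates, is smooth, and has polynomially bounded derivatives of every order. A *model* is a weak solution of (2.1) on $[0,1]$, with $q\ge0$ and $f_0$ tame, such that:

1. $\sup_{t\le1}\mathbb E|x_i(t)|^k<\infty$ for all $i$ and $k$;
2. each finite-dimensional marginal of $p_0$ has full support and some finite exponential moment.

Examples are globally Lipschitz tame drifts, and Lorenz-96 on a ring, started from i.i.d. Gaussian coordinates. We do not assume that $p_0$ is stationary or translation invariant. The model has *radius* $r$ and *rule* $\varphi$ if $f_i(x)=\varphi(W_ix)$.

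Two models are *indistinguishable from $S$* if they give $(y(t_1),\dots,y(t_k))$ the same law for all $0\le t_1<\dots<t_k\le1$.

Translation invariance is essential. Without it, adding a constant to one hidden coordinate would change the drift while preserving locality, the noise and the data.

### 2.2 Words and Virtual Sensors

The generator $L=\sum_i\big(f_i\partial_i+\frac q2\partial_i^2\big)$ preserves tame functions. A *word* is a noncommutative polynomial $w$ in the symbols $L$ and $x_i$, $i\in S$. It defines a differential operator in each model. Its *moment* is
$$\omega(w)=\mathbb E\big[(w1)(x(0))\big].$$

**Lemma 2.1.** *Indistinguishable models assign the same moment to every word.*

*Proof.* Dividing characteristic functions by that of the noise shows that the observed coordinates have the same finite-dimensional laws. We claim that $\mathbb E[Z\,(w1)(x(t))]$ agrees in the two models whenever $t<1$ and $Z$ is a polynomial in observed coordinates at times up to $t$. We use induction on the length of a monomial $w$. A leading factor $x_i$ is absorbed into $Z$. For a leading factor $L$, Itô's formula and the moment bounds give, for tame $a$,
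$$\mathbb E[Z\,La(x(t))]=\frac{d}{d\epsilon}\Big|_{\epsilon=0^+}\mathbb E[Z\,a(x(t+\epsilon))].$$
This proves the claim. Take $t=0$ and $Z=1$. ∎

A *virtual sensor* for a pair of models is a word that is a multiplication operator in both. If $a$ and $b$ are virtual sensors, so are $ab$ and
$$[[L,a],b]=q\,\nabla a\cdot\nabla b.\tag{2.2}$$
By Lemma 2.1, virtual sensors have the same joint moments at time $0$ in indistinguishable models. Taking $a=b=x_0$ shows that $q'=q$.

## 3 Identifiability of Convolutional Dynamics

### 3.1 Generic Rules: One Sensor

Let $\sigma$ be a symmetry of the cube $K$, that is, a signed permutation of the $D$ axes. Set $\varphi^\sigma(w)=\varphi\big((w_{\sigma j})_{j\in K}\big)$. If $x$ has rule $\varphi$, then $z_i=x_{\sigma^{-1}i}$ has rule $\varphi^\sigma$. Sensors fixed by $\sigma$ cannot tell these models apart. Our main result says that this is generically the only ambiguity.

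A property holds for *almost every* $h$ in the Schwartz space $\mathscr S(\mathbb R^K)$ if it holds almost surely under every Gaussian measure with full support on that space. In particular, it then holds on a dense set.

**Theorem 3.1.** *Let $r\ge1$, with $r\ge2$ if $D=1$, and fix $q>0$ and $\kappa\in\mathbb R$. For almost every $h\in\mathscr S(\mathbb R^K)$, the rule*
$$\varphi(w)=-\kappa w_0+h(w)$$
*has the following property. Consider a model with rule $\varphi$ and noise level $q$, and any model of radius $r$ with rule $\psi$ and noise level $q'$. Each may live on $\mathbb Z^D$ or on a torus of side at least $4r+1$. If the two are indistinguishable from a set $S$ with $0\in S\subset K$, then*
$$q'=q\qquad\text{and}\qquad\psi=\varphi^\sigma$$
*for a symmetry $\sigma$ of $K$ that fixes every point of $S$.*

Thus on a one-dimensional lattice, one sensor identifies the rule up to reflection, and two adjacent sensors identify it exactly. In dimension $D$, exact identification holds for $S=\{0,e_1,\dots,e_D\}$. If in addition the lattice is a known torus and $p_0$ is known, as in [1], then the law of the whole state process is determined. So are the filtering distributions of all hidden coordinates.

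On a bounded set, every smooth rule has the form $-\kappa w_0+h$. Genericity, however, cannot be dropped. On $\mathbb Z$ with i.i.d. initial data, the Lipschitz rules $\chi(w_{-1},w_0,w_1)$ and $\chi(w_{-2},w_0,w_2)$ give the same law at site $0$.

The proof is in Appendix A.

### 3.2 Lorenz-96

A generic theorem says nothing about a particular model. The Lorenz-96 drift
$$f_i(x)=x_{i-1}(x_{i+1}-x_{i-2})-x_i+F,\qquad i\in\mathbb Z/d\mathbb Z,\tag{3.1}$$
can be treated explicitly. Here the competing drift need not be local.

**Theorem 3.2.** *Let $d\ge7$ and $F\ne0$. Consider a model with drift (3.1) and noise level $q$, and suppose that either*

*(a) $q>0$ and $S\supset\{0,1\}$, or*

*(b) $q=0$ and $S\supset\{-2,0,1,3,4\}$.*

*Then every model on $\mathbb Z/d\mathbb Z$ that is indistinguishable from it has drift (3.1) and noise level $q$.*

The partially observed experiments in [1] have $q=0$ and observe two of every three sites. That pattern contains a translate of the set in (b). For observations at arbitrary times, Theorem 3.2 therefore confirms the explanation proposed there. The proof is in Appendix B.

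## 4 Learning the Dynamics from Data

### 4.1 Maximum Likelihood

Let $\Lambda$ be a torus. A *block* consists of the times of an independent unit-rate Poisson process on $[0,1]$ and the observations at those times. We assume that the data form a stationary ergodic sequence of blocks from the true model. This covers independent runs, as well as consecutive pieces of one stationary mixing trajectory, as in [20].

**Corollary 4.1.** *Let the true model and $S$ be as in Theorem 3.1 or 3.2. Let $\Theta$ be a set of competing models allowed in that theorem, containing the truth. Assume that $\Theta$ is compact for locally uniform convergence of the drift, convergence of $q$, and weak convergence of $p_0$. Let $\widehat\theta_n$ maximize over $\Theta$ the sum of the log-likelihoods of the first $n$ blocks. Then, almost surely, every limit point of $\widehat\theta_n$ has the true noise level and the true drift, up to $\sigma$ in the case of Theorem 3.1.*

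### 4.2 Fixed Time Step and High State Dimensions

We now turn to the discrete-time model of [1] on $\mathbb Z/d\mathbb Z$, with two sensors:
$$x(t)=G_{\psi,\Delta}(x(t-1))+\xi(t),\qquad y(t)=(x_0(t),x_1(t))+\eta(t).\tag{4.1}$$
Here $\xi(t)\sim\mathcal N(0,q'\Delta I)$, and $x(0)\sim\mathcal N(0,s^2I)$ with $s>0$ known. The map $G_{\psi,\Delta}$ advances the ODE with rule $\psi$ by time $\Delta$, using a fixed number of steps of a fixed consistent explicit Runge–Kutta method.

Let $\Theta$ be a compact set of pairs $\theta=(\psi,q')$, where $q'\ge0$ and $\psi$ is a polynomial rule of radius $r$ and degree at most two. The eighteen-coefficient family in [1] consists of such rules. Assume that $\Theta$ contains $\theta^*$, the rule (3.1) with $F\ne0$ and noise level $q>0$.

**Theorem 4.2.** *There are integers $T,k$ and a number $\Delta_0>0$, none depending on $d$, with the following property. Let $m(\theta)$ be the vector of joint moments of $y(1),\dots,y(T)$ of order at most $k$. For each $\Delta\in(0,\Delta_0]$ there is $C$ such that*
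$$|\theta-\theta^*|\le C\,|m(\theta)-m(\theta^*)|\qquad\text{for all }\theta\in\Theta,\ d\ge\max\{7,2r+1\}.\tag{4.2}$$
*If $\widehat m_n$ is the empirical moment vector of $n$ independent sequences drawn under $\theta^*$, and $\widehat\theta_n$ minimizes $|m(\theta)-\widehat m_n|$ over $\Theta$, then $\mathbb E|\widehat\theta_n-\theta^*|^2\le C'/n$ with $C'$ independent of $d$.*

Neither the number of sensors nor the amount of data needs to grow with the state dimension. Both results of this section are proved in Appendix C.

## 5 Conclusions and Future Directions

For generic stochastic dynamics, locality and translation invariance reduce the ambiguity of partial observation to a finite group of lattice symmetries, and one sensor suffices. For Lorenz-96, a few sensors leave no ambiguity.

Several questions remain open. First, Theorem 3.1 uses very long words and gives no rate, so it does not yet provide a practical estimator. Second, we have not proved nonparametric identifiability on a fixed time grid. Third, we do not know whether one sensor identifies Lorenz-96 up to reflection. Finally, it would be useful to know how much of the information found here survives in the Gaussian likelihood approximation used by AD-EnKF.

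## References

1. Y. Chen, D. Sanz-Alonso, R. Willett. Auto-differentiable ensemble Kalman filters. arXiv:2107.07687.
2. M. Adrian, D. Sanz-Alonso, R. Willett. Auto-differentiable data assimilation: co-learning of states, dynamics, and filtering algorithms. arXiv:2603.20891.
3. D. Sanz-Alonso, N. Waniorek. Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems. arXiv:2412.14318.
4. X. Cheng, D. Sanz-Alonso, N. Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927.
5. R. van Handel. Observability and nonlinear filtering. arXiv:0708.3412.
6. F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
7. T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.
8. A. Browning, M. Chappell, H. Rahkooy, T. Loman, R. Baker. Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241.
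9. M. Wieck-Sosa, C. Shalizi. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.
10. A. Hasan, J. Pereira, S. Farsiu, V. Tarokh. Identifying latent stochastic differential equations. *IEEE Trans. Signal Process.* 70, 2022.
11. Y. Wang, W. Wang, H. Li, M. Gong, K. Zhang. Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
12. K. Ahuja, J. Hartford, Y. Bengio. Properties from mechanisms: an equivariance perspective on identifiable representation learning. *ICLR*, 2022.
13. A. Aldroubi, I. Krishtal. Krylov subspace methods in dynamical sampling. *Sampl. Theory Signal Image Process.* 15, 2016.
14. R. Brockett, J. Clark. The geometry of the conditional density equation. In *Analysis and Optimisation of Stochastic Systems*, 1980.
15. W. S. Wong. On a new class of finite dimensional estimation algebras. *Systems Control Lett.* 9, 1987.
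16. Yu. Razmyslov. *Identities of Algebras and Their Representations*. AMS, 1994.
17. A. Dzhumadil'daev. $N$-commutators. *Comment. Math. Helv.* 79, 2004.
18. E. Formanek. A conjecture of Regev about the Capelli polynomial. *J. Algebra* 109, 1987.
19. A. Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 1949.
20. T. Rydén. Consistent and asymptotically normal parameter estimates for hidden Markov models. *Ann. Statist.* 22, 1994.

## A Proof of Theorem 3.1

We already know that $q'=q$. Dividing both states by $\sqrt q$ preserves the form of $\varphi$ and the meaning of "almost every", so we take $q=1$.

The first lemma explains why we look for virtual sensors that form an embedding.

**Lemma A.1.** *Let $\Phi,\Phi':\mathbb R^N\to\mathbb R^M$ be smooth, with $\Phi$ an embedding. Let $\mu,\mu'$ be probability measures with full support. Suppose that $(\Phi,D\Phi D\Phi^\top)$ under $\mu$ has the same law as $(\Phi',D\Phi'D\Phi'^\top)$ under $\mu'$. Then $\Phi'=\Phi\circ\pi$ for an affine isometry $\pi$ that maps $\mu'$ to $\mu$.*

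*Proof.* The embedded submanifold $\mathcal M=\Phi(\mathbb R^N)$ is open in its closure. By full support, $\Phi'$ takes all its values in that closure. Hence $\Omega=\Phi'^{-1}(\mathcal M)$ is open, and $\mu'(\Omega)=1$.

The map $\pi=\Phi^{-1}\circ\Phi'$ is smooth on $\Omega$. Equality of laws gives $D\Phi'D\Phi'^\top=(D\Phi D\Phi^\top)\circ\pi$ almost everywhere for $\mu'$, and so throughout $\Omega$. Since $D\Phi$ is injective, $D\pi D\pi^\top=I$. Thus $\pi$ is an affine isometry on any given component of $\Omega$.

The identity $\Phi'=\Phi\circ\pi$ extends by continuity to the closure of that component. The component is therefore closed, and equals $\mathbb R^N$. The last assertion follows from injectivity of $\Phi$. ∎

Call an operator *vertical* if it has the form $\sum_{j\in K^\circ}b_j\partial_j+b_0$, with smooth coefficients on $\mathbb R^{K_2}$. Let $\mathcal B$ be the space of vertical operators in which each $b_j$, $j\in K$, depends only on the $x_i$ with $i\in(j+K)\setminus\{0\}$.

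**Lemma A.2.** *There is a multilinear noncommutative polynomial $\Psi$, in some number $\ell$ of variables, such that:*

1. *on vertical operators, $\Psi$ is multiplication by a function;*
2. *for each $j\in K^\circ$, this function vanishes on any open set where no argument contains $\partial_j$;*
3. *for some arguments in $\mathcal B$, this function is nonzero at the origin.*

*Proof.* Put $n=|K^\circ|$ and $v=(x_j)_{j\in K^\circ}$. The other coordinates are never differentiated and can be frozen. We use the following consequence of Formanek's theorem [18]: Regev's polynomial $\mathcal R$, which has $2(n+1)^2$ variables and is multilinear and alternating in each of two groups of $(n+1)^2$ of them, does not vanish identically on real $(n+1)\times(n+1)$ matrices.

*Step 1: $\mathcal R$ satisfies 1 and 2.* Substitute vertical operators into $\mathcal R$, apply the result to a function $a$, and evaluate at a point, which we may take to be $v=0$. Only finitely many Taylor coefficients matter. By multilinearity, we may assume that $a=v^\gamma$ and that each argument is either $v^\alpha\partial_j$, of degree $|\alpha|-1$, or $v^\alpha$, of degree $|\alpha|$.

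The value at $0$ vanishes unless $|\gamma|$ and the degrees of all arguments sum to zero. It also vanishes unless the arguments within each group are distinct. There are $n$ monomial operators of degree $-1$ and $n^2+1$ of degree $0$. Each group therefore has total degree at least
$$-n+\big((n+1)^2-n-(n^2+1)\big)=0.$$
This forces $\gamma=0$, which proves 1.

If no argument contains $\partial_j$, we freeze $v_j$ too. The same count in $n-1$ variables gives each group degree at least $-(n-1)+3n>0$, which proves 2.

*Step 2: nonvanishing.* The $(n+1)^2$ operators
$$\partial_j,\qquad v_i\partial_j,\qquad 1-v\cdot\nabla_v,\qquad v_i(1-v\cdot\nabla_v)\tag{A.1}$$
act on $\operatorname{span}\{1,v_i: i\in K^\circ\}$ as the matrix units. Substitute them into both groups of $\mathcal R$. By Formanek's theorem and alternation, the result is nonzero on this space. It is a multiplication operator that preserves affine functions, so it is a nonzero constant.

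*Step 3: restriction to $\mathcal B$.* The space $\mathcal B$ contains $1$, $v_j$, $\partial_j$ and $v_j^2\partial_j$. It also contains $v_i\partial_j$ whenever $i-j\in K$. This relation connects $K^\circ$, by the assumption on $r$ and $D$. For distinct indices,
$$[v_i\partial_j,v_j\partial_k]=v_i\partial_k,\qquad[v_i\partial_j,v_j^2\partial_j]=2v_iv_j\partial_j .$$
Hence all the operators (A.1) lie in the Lie algebra generated by $\mathcal B$.

Expand each argument in Step 2 as a linear combination of iterated commutators of elements of $\mathcal B$. At least one resulting term is nonzero at the origin. In that term, replace each occurrence of an element of $\mathcal B$ by a separate variable, and call the result $\Psi$. It satisfies 3. It inherits 1 and 2, because commutators preserve verticality and the absence of $\partial_j$. ∎

Next we record a transversality statement. Let $P$ be a semialgebraic set of dimension at most $p$, and let $t\mapsto w^i(t)\in\mathbb R^K$ be finitely many polynomial maps. Let $G_1,\dots,G_M$ be polynomials in $t$ and in finitely many *jet variables* $\partial^\alpha h(w^i(t))$. At a given $t$, two jet variables are identified if they have the same multi-index and the same base point.

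**Lemma A.3.** *Let $M>2p$. Suppose that for every $t\in P$ there are disjoint sets $J_1,\dots,J_M$ of jet variables with two properties: $G_m$ does not involve $J_l$ for $l>m$, and $G_m$ is a nonzero polynomial in $J_m$ for all values of the other variables. Then, for almost every $h$, the $G_m$ have no common zero in $P$.*

*Proof.* Partition $P$ into finitely many semialgebraic smooth manifolds on which the pattern of coincidences among the $w^i(t)$ is constant, and work on one of them. The distinct jet variables form a smooth Gaussian field $J(t)\in\mathbb R^\nu$. Its covariance is nonsingular, since these variables are linearly independent functionals of $h$.

For fixed $t$, impose the equations $G_1=0,\dots,G_M=0$ in order. Each cuts a proper algebraic subset out of every fiber of a new set of variables. The solution set thus has codimension at least $M$ in $\mathbb R^\nu$. The union $Z$ of these sets over $t$ is semialgebraic, with codimension at least $M-p>p$.

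Near any $t_0$, Gaussian regression gives $J(t)=A(t)J(t_0)+\widetilde J(t)$, where $A$ is smooth and invertible and $\widetilde J$ is independent of $J(t_0)$. Condition on $\widetilde J$. If $J(t)\in Z$ for some $t$ near $t_0$, then $J(t_0)$ lies in the image of
$$(t,\zeta)\mapsto A(t)^{-1}\big(\zeta-\widetilde J(t)\big),\qquad \zeta\in Z.$$
The domain has dimension less than $\nu$, so the image is Lebesgue null. Countably many neighborhoods cover $P$. ∎

We now construct the virtual sensors. Define the words
$$X=[L,x_0],\qquad Y_1=[X,L],\qquad Y_{k+1}=[X,Y_k].$$
In any model of radius $r$ we have $X=\partial_0+f_0$. Direct computation gives $Y_k=\sum_{j\in K^\circ}b_{k,j}\partial_j+e_k$, where
$$b_{k,j}=\partial_0^kf_j-\partial_0^{k-1}\partial_jf_0,\qquad e_1=-Lf_0,\qquad e_{k+1}=\partial_0e_k-\sum_{j\in K^\circ}b_{k,j}\,\partial_jf_0.\tag{A.2}$$
So each $Y_k$ is vertical. For $m\ge1$, let $I_m=\{m\ell+3,\dots,(m+1)\ell+2\}$ and
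$$c_m=\Psi\big((Y_k)_{k\in I_m}\big).$$
By Lemma A.2, the word $c_m$ is multiplication by a function on $\mathbb R^{K_2}$ in every model of radius $r$.

**Lemma A.4.** *For the rule $\varphi=-\kappa w_0+h$, the functions $c_m$ and their gradients are bounded. If $M$ is large enough, then for almost every $h$ the map $\Phi=(x_0,c_1,\dots,c_M)$ is an embedding of $\mathbb R^{K_2}$.*

*Proof.* Write $h_j=h\circ W_j$. By (A.2), for $k\ge2$ the coefficients of $Y_k$ are polynomials in the functions $\partial^\alpha h_j$ and $x_i\partial^\alpha h_0$, with $i,j\in K$. This class is closed under differentiation and consists of bounded functions. This proves the first claim.

It also shows that $c_m(x)=C_m\big((W_jx)_{j\in K}\big)$ for a continuous function $C_m$ on the compact space $\mathcal W=(\mathbb R^K\cup\{\infty\})^K$. Here the factors attached to a window at $\infty$ are set to zero.

*Step 1: the sets $J_m$.* Let $\alpha$ denote a multi-index in the coordinates other than $x_0$. We assign *level* $k$ to $\partial_0^k\partial^\alpha h_j$ for $j\ne0$, and to $\partial_0^{k+1}\partial^\alpha h_0$. Put
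$$\beta_k=\sum_{j\in K^\circ}(\partial_0^kh_j)\,\partial_j-\tfrac12\,\partial_0^{k+1}h_0 .$$
Induction in (A.2) shows that the coefficients of $Y_k-\beta_k$ involve only levels below $k$. They have degree at most two in $h$, and each quadratic term carries at most $k$ derivatives $\partial_0$ in total. Each factor carries at most two other derivatives.

Fix $x$. Let $J_m$ consist of the values at $x$ of the above derivatives with level in $I_m$, with $|\alpha|\le\ell$, and with $\alpha$ supported in $j+K$. Those coming from $h_j$ are said to have *type* $j$.

A variable of type $j$ in $J_m$ is a derivative of $h$ at $W_jx$ whose order in the argument $-j$ exceeds $\ell+2$. Consider any $c_l$, or a first derivative of $c_l$ in a direction $\zeta$ with $\zeta_0=0$. In it, every factor attached to a window $j'$ has order at most $\ell+2$ in the arguments other than $-j'$. So a variable of type $j$ in $J_m$ can occur only through window $j$, even if different windows have equal values.

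It follows that the listed variables are distinct, and that $C_l$ does not involve $J_m$ when $l<m$. As $J_m$ varies, the $\ell$-jets at $x$ of the operators $\beta_k$, $k\in I_m$, taken in the coordinates other than $x_0$, range independently over all jets of elements of $\mathcal B$.

Since $\max I_m<2\min I_m$, the jets of $Y_k$ for $k\in I_m$ are affine in $J_m$. Now expand $c_m(x)$ as a polynomial in $J_m$, and collect the monomials that contain one variable of every level in $I_m$. Each $Y_k$ supplies at most one variable, of level at most $k$. In these monomials it must therefore supply level exactly $k$. Their sum is
$$\Psi\big((\beta_k)_{k\in I_m}\big)(x).\tag{A.3}$$
Likewise, the corresponding part of $\partial_\zeta c_m(x)$ is $\partial_\zeta\Psi((\beta_k))(x)$ when $\zeta_0=0$. Neither expression involves jet variables outside $J_m$.

*Step 2: separation.* Let $w'\in\mathcal W$ satisfy $w'_j\ne W_jx$ for some $j\in K^\circ$. By Lemma A.2, (A.3) is a nonzero polynomial, and it vanishes when the variables of type $j$ vanish. Each of its monomials therefore contains such a variable. These variables do not occur in $C_m(w')$. So $c_m(x)-C_m(w')$ is a nonzero polynomial in $J_m$ for all values of the other variables.

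Apply Lemma A.3 with $t=(x,w')$, once for each choice of the windows of $w'$ that lie at $\infty$. For large $M$ and almost every $h$, we obtain
$$c_m(x)=C_m(w')\ \text{ for all }m\le M\quad\Longrightarrow\quad w'_j=W_jx\ \text{ for all }j\in K^\circ.\tag{A.4}$$
The sets $j+K$, $j\in K^\circ$, cover $K_2$. By (A.4) and compactness of $\mathcal W$, the convergence $\Phi(x^n)\to\Phi(x)$ implies $x^n\to x$. Hence $\Phi$ is a homeomorphism onto its image.

*Step 3: immersion.* Let $\zeta\ne0$ with $\zeta_0=0$, and choose $j\in K^\circ$ with $W_j\zeta\ne0$. Suppose that $\partial_\zeta\Psi(\beta)(x)=0$ for all $\beta\in\mathcal B^\ell$. Since $\mathcal B$ is invariant under translations of $\mathbb R^{K_2}$, the same holds at every point.

Take $\beta$ with $\Psi(\beta)(0)\ne0$. Multiply its $\partial_j$-coefficients by a compactly supported cutoff in the coordinates $(j+K)\setminus\{0\}$, equal to one near the origin. The new operators lie in $\mathcal B$. The resulting function is nonzero at $0$, and by Lemma A.2 it vanishes at $\lambda\zeta$ for large $\lambda$. This is a contradiction.

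Thus $\partial_\zeta c_m(x)$ is a nonzero polynomial in $J_m$ for all values of the other variables. Lemma A.3 with $t=(x,\zeta)$ shows that, for almost every $h$, $D\Phi(x)\zeta\ne0$ for all such pairs. Directions with $\zeta_0\ne0$ are detected by the first component of $\Phi$. ∎

*Proof of Theorem 3.1.* Let $h\neq0$ be as in Lemma A.4. Let $\Phi'$ be the map defined by the same words in the competing model, and let $\mu,\mu'$ be the initial marginals on $K_2$.

*Step 1: a rigid motion.* By (2.2), the entries of $\Phi$ and $D\Phi D\Phi^\top$ are virtual sensors, as are the $x_i$ with $i\in S$. In the true model, each is bounded or has an exponential moment, so their joint moments determine their joint law. Lemma A.1 gives an affine isometry $\pi$ of $\mathbb R^{K_2}$ with $\Phi'=\Phi\circ\pi$. Equality of the joint laws also gives
$$(\pi z)_i=z_i,\qquad i\in S.\tag{A.5}$$

*Step 2: the drifts.* For $i\in K_2$, let $\bar f_i$ and $\bar g_i$ be the conditional expectations at time $0$ of $f_i$ and $g_i$, given the coordinates in $K_2$. For $i\in K$, these equal $f_i$ and $g_i$.

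Apply Lemma 2.1 to the words $p(\Phi)La$, where $p$ is a polynomial and $a$ is a component of $\Phi$. Polynomials in $\Phi$ are dense in $L^2(\mu)$, because $\Phi$ is an embedding and has an exponential moment. Hence, $\mu'$-almost everywhere,
$$\tfrac12\Delta(a\circ\pi)+\bar g\cdot\nabla(a\circ\pi)=\big(\tfrac12\Delta a+\bar f\cdot\nabla a\big)\circ\pi .$$
The Laplacian terms cancel. Since $\Phi$ is an immersion, $O\bar g=\bar f\circ\pi$, where $O=D\pi$. By (A.5), continuity and full support, the component $0$ of this identity reads
$$\psi(W_0z)=\varphi(W_0\pi z)\qquad\text{for all }z.$$

Suppose $W_0\zeta=0$. Then $\varphi$ is constant in the direction $W_0O\zeta$, and this direction has zero central coordinate. So $h$ is constant in the same direction. As $h$ is a nonzero Schwartz function, $W_0O\zeta=0$.

Therefore $W_0\pi=AW_0$ for an affine isometry $A$ of $\mathbb R^K$ that preserves the central coordinate, and $\psi=\varphi\circ A$. The components in $K$ of $O\bar g=\bar f\circ\pi$ now become
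$$\sum_{j\in K}O_{ij}\,\varphi(AW_jz)=\varphi(W_i\pi z),\qquad i\in K,\ z\in\mathbb R^{K_2}.\tag{A.6}$$

*Step 3: matching the windows.* We claim that, for almost every $h$, (A.6) forces each affine map $W_i\pi$ to equal one of the maps $AW_j$. Let $M'$ exceed twice the dimension of the isometry group.

If $W_i\pi$ differs from all the $AW_j$, there are rational points $z^1,\dots,z^{M'}$ such that the $W_i\pi z^m$ differ from each other and from all the $AW_jz^l$. For fixed $i$ and fixed points, the isometries with this property form a semialgebraic set. Apply Lemma A.3 to (A.6) at these points, with $J_m=\{h(W_i\pi z^m)\}$. For almost every $h$, no isometry in the set satisfies (A.6). There are countably many such sets, which proves the claim.

*Step 4: conclusion.* We have $W_i\pi=AW_{\sigma(i)}$ for some map $\sigma:K\to K$. Comparing central coordinates gives $(\pi z)_i=z_{\sigma(i)}$. Hence $\sigma$ is a permutation, $(Aw)_i=w_{\sigma(i)}$, and $\sigma$ fixes $S$ by (A.5). Comparing $k$-th coordinates gives
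$$(\pi z)_{i+k}=z_{\sigma(i)+\sigma(k)} .$$
So $\sigma(i+k)=\sigma(i)+\sigma(k)$ whenever $i,k,i+k\in K$. Moving through $K$ by unit steps shows that $\sigma$ is the restriction of a linear map. A linear map that preserves a cube is a signed permutation of the axes. Finally, $\psi=\varphi\circ A=\varphi^\sigma$. ∎

## B Proof of Theorem 3.2

We first isolate the use of translation invariance. Given functions $a_{-3},\dots,a_2$ of $z$, define the residuals
$$\delta_j=L'a_j-\big(a_{j-1}(a_{j+1}-a_{j-2})-a_j+F\big),\qquad j=-1,0,1.$$

**Lemma B.1.** *Let $g$ be translation invariant. Suppose that $a_{-3},\dots,a_2$ are affine with orthonormal gradients, that $a_0=z_0$ and $a_1=z_1$, and that $\delta_{-1}=\delta_0=\delta_1=0$. Then $g$ is the drift (3.1).*

*Proof.* By orthogonality, $a_j$ does not depend on $z_0$ or $z_1$ when $j\ne0,1$. Let $\tau$ be the substitution $z_i\mapsto z_{i-1}$, so that $\tau g_i=g_{i-1}$. The equations $\delta_0=0$ and $\tau\delta_1=0$ give
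$$g_0+z_0-F=a_{-1}(z_1-a_{-2})=z_{-1}\,\tau(a_2-a_{-1}).\tag{B.1}$$
Differentiating in $z_1$ gives $a_{-1}=\lambda z_{-1}$ for a constant $\lambda$, and $\lambda^2=1$ by normalization. Substituting $g_{-1}=\tau g_0$ into $\delta_{-1}=0$ gives
$$z_{-2}(z_0-\tau a_{-2})+\lambda F=a_{-2}(z_0-a_{-3})+F.$$
The function $\tau a_{-2}$ does not depend on $z_0$, so differentiating in $z_0$ gives $a_{-2}=z_{-2}$. Setting $z_{-2}=0$ gives $\lambda F=F$, so $\lambda=1$. Now (B.1) says that $g_0=f_0$. ∎

*Proof of Theorem 3.2(a).* We have $q'=q$. For words $a,b$, set
$$\{a,b\}=q^{-1}\big[[L,a],[L,b]\big].$$
Suppose that $a$ and $b$ act as affine functions in a model. Then $[L,a]=q\nabla a\cdot\nabla+La$ has a constant first-order part, and so does $[L,b]$. Hence $\{a,b\}$ is a multiplication operator. For Lorenz-96, $\{x_i,x_j\}=\partial_if_j-\partial_jf_i$, and in particular
$$\{x_i,x_{i+1}\}=x_{i+2}-2x_{i-1},\qquad\{x_i,x_{i+2}\}=-x_{i+1}.\tag{B.2}$$

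Starting from $a_0=x_0$ and $a_1=x_1$, define the words
$$a_{-2}=\tfrac14\big(a_1-\{a_0,\{a_0,a_1\}\}\big),\qquad a_{-1}=\{a_0,a_{-2}\},$$
$$a_{j+2}=\{a_j,a_{j+1}\}+2a_{j-1}\ \ (j\ge0),\qquad a_{j-1}=\tfrac12\big(a_{j+2}-\{a_j,a_{j+1}\}\big)\ \ (j\le-2).$$
By (B.2), $a_j=x_j$ in the true model, and every bracket used is affine there.

We show by induction that each of these brackets is also affine in the competing model. Once its two arguments are known to be affine, it is a function $c$. By (2.2), $q|\nabla c|^2$ is a virtual sensor. It has zero variance in the true model, and hence in the competing one. By full support, $|\nabla c|$ is constant.

The gradient lines of $c$ are then complete straight lines, along which the Hessian $H$ satisfies $\dot H=-H^2$. A nonzero symmetric solution of this equation blows up in finite positive or negative time. So $H=0$, and $c$ is affine.

By (2.2) again, any $d$ consecutive $a_j$ have orthonormal gradients in the competing model. Polynomials in the $a_j$ are therefore all polynomials in $z$. For $j=-1,0,1$, consider the word
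$$D_j=[L,a_j]-\big(a_{j-1}(a_{j+1}-a_{j-2})-a_j+F\big).\tag{B.3}$$
It acts as $q\partial_j$ in the true model, and as $q\nabla a_j\cdot\nabla+\delta_j$ in the competing one. Lemma 2.1, applied to $p(a)D_j$, gives $\mathbb E[p(a)\delta_j]=0$ under $p_0'$ for every polynomial $p$. Polynomials are dense in $L^2(p_0')$, and $p_0'$ has full support, so $\delta_j=0$. Lemma B.1 concludes the proof. ∎

*Proof of Theorem 3.2(b).* Here $q'=0$. Let a dot denote $g\cdot\nabla$. On the dense open set where $z_i\ne0$ and $z_{i+2}\ne z_{i-1}$ for all $i$, define
$$P_i=\frac{g_{i+1}+z_{i+1}-F}{z_{i+2}-z_{i-1}},\qquad\rho_i=P_i/z_i .$$
For Lorenz-96 we have $P_i=z_i$, and therefore
$$g_1+z_1-F=z_0(P_2-P_{-1}),\qquad\dot P_2=z_1(z_3-z_0)-P_2+F.\tag{B.4}$$
After clearing denominators, these are polynomial identities in $z_{-2},z_0,z_1,z_3,z_4$ and their time derivatives. They hold almost surely at time $0$ in any indistinguishable model. By full support they hold identically, and by translation invariance they hold at every site.

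The first identity, at all sites, is the linear system
$$z_{i+2}(\rho_{i+2}-\rho_i)=z_{i-1}(\rho_{i-1}-\rho_i),\qquad i\in\mathbb Z/d\mathbb Z,$$
and constant vectors solve it. To find its rank, take $z_j=\epsilon^j$ for $0\le j<d$, normalize each row, and let $\epsilon\to0$. Rows $1,\dots,d-3$ become $\rho_{i-1}=\rho_i$. Rows $d-2$ and $d-1$ become $\rho_{d-2}=\rho_0$ and $\rho_{d-1}=\rho_1$. So the rank is $d-1$ for some $z$, and hence on a dense open set.

On that set, all the $\rho_i$ equal one function $\rho$. Thus $g=\rho N-z+F\mathbf 1$, where $N_i=z_{i-1}(z_{i+1}-z_{i-2})$. The second identity in (B.4), at all sites, becomes
$$\dot\rho\,z+(\rho^2-1)N+(\rho-1)F\mathbf 1=0 .$$
The vectors $z$, $N$ and $\mathbf 1$ are linearly independent at $z=e_0+e_1$, where $N=-e_2$, and hence on a dense open set. Therefore $\rho=1$ on a dense set, and $g=f$ by continuity. ∎

## C Proofs of Corollary 4.1 and Theorem 4.2

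*Proof of Corollary 4.1.* Given the times $t_1,\dots,t_k$, the likelihood of a block is
$$p_\theta=\mathbb E_\theta\prod_{l\le k}\mathcal N\big(y(t_l);(x_i(t_l))_{i\in S},R\big),$$
with the expectation taken over the state. It is continuous in $\theta$. Indeed, along a convergent sequence of models we may couple the initial states so that they converge almost surely, and use the same Brownian motion. The limiting drift is locally Lipschitz and the limiting path does not explode, so Gronwall's inequality gives uniform convergence of the paths.

Moreover, $\sup_\theta\log p_\theta\le Ck$, which is integrable. Jensen's inequality gives $\mathbb E\log p_{\theta^*}>-\infty$ for the true model $\theta^*$.

We now follow Wald [19]. If $\theta$ gives a different block law from $\theta^*$, then $\mathbb E\log p_\theta<\mathbb E\log p_{\theta^*}$. By monotone convergence, $\mathbb E\sup_{\theta'\in U}\log p_{\theta'}<\mathbb E\log p_{\theta^*}$ for some neighborhood $U$ of $\theta$. By the ergodic theorem, almost surely $\widehat\theta_n\notin U$ for large $n$. Countably many such neighborhoods cover all these $\theta$.

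Every limit point therefore has the true block law. Its observation law agrees with the true one for almost all choices of times, and by continuity for all of them. Theorem 3.1 or 3.2 now applies. ∎

*Proof of Theorem 4.2.* For a quadratic rule, define $\omega_\theta(w)=\mathbb E[(w1)(z)]$ with $z\sim\mathcal N(0,s^2I)$. This is a polynomial in $\theta$, and its definition does not require solving (2.1).

We use the words $a_j$ and $D_j$ of Appendix B, formed with the true $q$ and $F$. For a quadratic rule, the bracket of two affine functions is affine, so every $a_j$ is affine. Each $\delta_j$ is then a polynomial of degree at most two in the $z_i$ with $|i|\le J$, where $J\ge3$ depends only on $r$. Let $\mathcal F$ be the finite set of words
$$[[L,a_i],a_l]\quad(-3\le i,l\le2),\qquad D_j^2,\quad p(a_{-J},\dots,a_J)D_j\quad(|j|\le1),$$
where $p$ ranges over the monomials of degree at most two. Let $\Omega(\theta)=(\omega_\theta(w))_{w\in\mathcal F}$.

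*Step 1: $\Omega(\theta)=\Omega(\theta^*)$ implies $\theta=\theta^*$.* The first group of words shows that $q'=q$ and that $a_{-3},\dots,a_2$ have orthonormal gradients. The others give
$$\mathbb E\delta_j=\mathbb E[a_j\delta_j]=0,\qquad\mathbb E\big[q\nabla a_j\cdot\nabla\delta_j+\delta_j^2\big]=0.$$
Gaussian integration by parts gives $\mathbb E[\nabla a_j\cdot\nabla\delta_j]=s^{-2}\,\mathbb E[(a_j-\mathbb Ea_j)\delta_j]=0$. So $\delta_j=0$, and Lemma B.1 applies.

*Step 2: $D\Omega(\theta^*)$ is injective.* Let $\dot\theta$ lie in its kernel. Put $\theta=\theta^*+\epsilon\dot\theta$ and compute modulo $\epsilon^2$. As before, $q'=q$ and the gradients are orthonormal. Also $a_i=z_i+O(\epsilon)$ and $\delta_j=\epsilon\dot\delta_j$.

The words $p(a)D_j$ give $\mathbb E[p(z)\dot\delta_j]=0$ for every polynomial $p$ of degree at most two in $z_{-J},\dots,z_J$. Taking $p=\dot\delta_j$ gives $\dot\delta_j=0$. The proof of Lemma B.1 uses only ring operations, differentiation, substitution and division by $F$, so it is valid over $\mathbb R[\epsilon]/(\epsilon^2)$. It gives $g=f$ modulo $\epsilon^2$. Hence $\dot\theta=0$.

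*Step 3: fixed time step.* The transition operator $P_\Delta$ of (4.1) maps polynomials to polynomials, with coefficients polynomial in $(\theta,\Delta)$. The same is true of $L_\Delta=(P_\Delta-I)/\Delta$. Consistency of the scheme gives $L_0=L$.

Let $w_\Delta$ be the word $w$ with $L$ replaced by $L_\Delta$, and set
$$\Omega(\theta,\Delta)=\big(\mathbb E[(P_\Delta w_\Delta1)(x(0))]\big)_{w\in\mathcal F}.$$
This is a polynomial in $(\theta,\Delta)$, and $\Omega(\theta,0)=\Omega(\theta)$. For $\Delta>0$, expanding $L_\Delta$ writes it as a linear combination of moments of the two observed coordinates. These moments have order at most $k$ and involve times $1,\dots,T$, where $k$ and $T$ depend only on $\mathcal F$. Since $R$ is known, $\Omega(\theta,\Delta)$ is an affine function of $m(\theta)$, with coefficients independent of $\theta$ and $d$.

We claim that there are $c,\Delta_0>0$ such that
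$$|\Omega(\theta,\Delta)-\Omega(\theta^*,\Delta)|\ge c\,|\theta-\theta^*|\qquad\text{for }\theta\in\Theta,\ 0<\Delta\le\Delta_0.\tag{C.1}$$
Otherwise there are $\theta_n\ne\theta^*$ and $\Delta_n\to0$ for which the left side is $o(|\theta_n-\theta^*|)$. Compactness and Step 1 give $\theta_n\to\theta^*$. Any limit point of $(\theta_n-\theta^*)/|\theta_n-\theta^*|$ then lies in the kernel of $D\Omega(\theta^*)$, contradicting Step 2. Thus (C.1) holds, and it implies (4.2) for each $d$.

*Step 4: uniformity and rate.* The scheme is explicit and the rule is local. So $y(1),\dots,y(T)$ depend on the initial data and model noise at a bounded number of sites, and these inputs are i.i.d. across sites. Hence their law, and with it $\Omega(\theta,\Delta)$, is the same for all large $d$. Only finitely many distinct cases occur, so all constants can be chosen independently of $d$.

Finally, the definition of $\widehat\theta_n$ gives $|m(\widehat\theta_n)-m(\theta^*)|\le2|\widehat m_n-m(\theta^*)|$. The right side has second moment $O(1/n)$ uniformly in $d$. Together with (4.2), this gives the stated rate. ∎
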